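\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\R}{\mathbb R}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm{i}}

\title{Provable ICA with Unknown Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for Independent Component Analysis (ICA) that does not need the noise to be Gaussian. It receives samples $y=Ax+\eta$, where $A$ is unknown, $x$ is uniform on the Boolean cube, and $\eta$ has an unknown distribution satisfying a Poincar\'e inequality. The noise may exceed the signal by any constant factor in every direction, and it may cancel the low-order cumulants of the signal. The algorithm recovers $A$ and the noise covariance to within $\epsilon$, in time polynomial in $n$, $1/\epsilon$ and the inverses of two identifiability parameters. The matrix $A$ need not be square or of full rank. Gaussian noise of any unknown covariance $\Sigma$ can be added at the price of a factor $\log(2+\|\Sigma\|)$ in the exponent, which we show is nearly optimal. When the non-Gaussian part of the noise is weak, we prove a second bound that contains the theorem of Arora, Ge, Moitra and Sachdeva as a special case. Our method uses cumulants only to find a direction weakly correlated with a column of $A$. The column itself is then decoded from the zeros of the characteristic function, which independent noise cannot remove.
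\end{abstract}

\section{Introduction}

Let $A$ be an unknown $n\times m$ matrix with columns $a_1,\dots,a_m$. We observe independent copies of $y=Ax+\eta$, where $x$ is uniform on $\{-1,+1\}^m$ and $\eta$ is mean-zero noise independent of $x$. Arora, Ge, Moitra and Sachdeva \cite{AGMS} proved that if $A$ is square and invertible and $\eta$ is Gaussian, then $A$ and the unknown covariance of $\eta$ can be learned in polynomial time. Our aim is to dispense with the assumption that the noise is Gaussian. We take
\[
y=Ax+\eta,\qquad \eta=g+\zeta,
\]
where $x,g,\zeta$ are independent, $g\sim N(0,\Sigma)$ with $\Sigma$ unknown, and $\zeta$ has an unknown mean-zero distribution that is \emph{$\sigma$-Poincar\'e}:
\[
\mathrm{Var}\,f(\zeta)\le\sigma^2\,\E|\nabla f(\zeta)|^2\qquad\text{for all smooth }f.
\]
This class contains strongly log-concave distributions, products of one-dimensional log-concave distributions, and all Lipschitz images of these, with $\sigma$ independent of the dimension. Its members need not be symmetric or have independent coordinates in any basis. We place the problem in each of the three settings considered in \cite{AGMS}.

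The first setting is \emph{noisy ICA}. Frieze, Jerrum and Kannan \cite{FJK} studied the noiseless problem. After \cite{AGMS}, Belkin, Rademacher and Voss \cite{BRV} allowed sources with fourth cumulants of either sign. Goyal, Vempala and Xiao \cite{GVX} allowed higher cumulants and more sources than dimensions; see also \cite{VBR,KSBB}. All of these works use the fact that the logarithm of a Gaussian characteristic function is quadratic. Non-Gaussian noise can be handled when it has independence structure of its own: when it can be counted as further sources \cite{GVX}, when prescribed entries of its cumulants vanish \cite{BR}, or, in the related deconvolution problem, when it splits into independent blocks \cite{GLL}. One can also treat its cumulants as an error term in a robust tensor decomposition \cite{MSS,SS}. That requires the noise to be weak, and it leaves a bias that more samples do not reduce. We know of no earlier polynomial-time algorithm that recovers $A$ to arbitrary accuracy under unknown Poincar\'e noise, even when $A$ is orthogonal and $\sigma=1$.

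The second setting is \emph{mixture models}. The law of $y$ is a mixture of $2^m$ translates of one unknown distribution. Kothari and Steinhardt \cite{KS} and Liu and Li \cite{LL} learn mixtures of Poincar\'e distributions, but both their running time and the separation they need grow with the number of components. Here there are exponentially many components, and neighboring ones may overlap almost entirely.

The third setting is \emph{autoencoders}. Suppose that data is the sum of a layer of binary features and the output of an unknown Lipschitz network with independent Gaussian input. That output is Poincar\'e, whatever the depth of the network. So our results learn the layer of features without learning the network.

\subsection{Results and techniques}

Some condition is needed for $A$ to be determined at all. Let $x,x'$ be independent signs and let $U_r$ be uniform on $[-r,r]$. Then $x+U_3$ has the same law as $\frac32x+(x'+U_{3/2})$, and both noises are Poincar\'e. The trouble is that the noise contains a binary source, so that its characteristic function vanishes on a whole hyperplane. The \emph{margin} $\gamma$ of $\zeta$ (Definition~\ref{def:margin}) measures how far it is from doing so. The usual assumption in deconvolution, that the characteristic function has no zeros, is more than enough to make $\gamma$ positive.

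\begin{theorem}[Main, informal]\label{thm:informal}
The matrix $A$, up to the order and signs of its columns, and the covariance of $\eta$ can be recovered to within $\epsilon$ in each of the following cases.
\begin{enumerate}
\item \emph{Strong noise.} The columns of $A$ have length at least $1$, and $\sigma$ and $\|A\|$ are bounded by an arbitrary constant. The time is $(n/\epsilon\gamma\Delta)^{O(\log(2+\|\Sigma\|))}$, where $\Delta$ is the least sine of an angle between two columns.
\item \emph{Weak noise.} $A$ is square with least singular value $\lambda>0$, and $\sigma\le\lambda/2$. The time is $N^{O(1+\log N/\log(\lambda/\sigma))}$, where $N$ bounds $n,\|A\|,\|\Sigma\|,1/\lambda$ and $1/\epsilon$.
\end{enumerate}
\end{theorem}

Part 1 (Theorem~\ref{thm:main}) is our main contribution. It gives polynomial time at every fixed ratio of noise to signal, with no rank condition on $A$. Even with no assumption on $\gamma$ or $\Delta$, it produces a list of polynomial size that contains every column. For square $A$ and a fixed ratio, the condition number of $A$ is irrelevant (Corollary~\ref{cor:affine}).

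Part 2 (Theorem~\ref{thm:weak}) is easier. For $\zeta=0$ it is the main theorem of \cite{AGMS}, and it remains polynomial in all the parameters of that theorem whenever $\sigma/\lambda\le N^{-\Omega(1)}$.

The exponent in Part 1 is effective but grows very quickly with $\sigma$, and we do not claim that the algorithm is practical. Section~\ref{sec:lower} shows that a bound polynomial in every parameter is impossible once the noise is non-Gaussian. The factor $\log\|\Sigma\|$ in the exponent is necessary for any estimator, up to a factor $\log\log(1/\epsilon)$. For statistical query algorithms, the exponent of $n$ must also grow with $\sigma$.

Our starting point is that the characteristic function of $y$ has the factor $\cos(a_i\cdot t)$. It therefore vanishes on the hyperplane $a_i\cdot t=\pi/2$, whatever the noise is. Identifying a convolution factor from its zeros is an old idea in image restoration \cite{Can,LB}. In high dimension the difficulty is to find these zeros. A random line meets a given hyperplane at distance about $\sqrt n$ from the origin, where the characteristic function is too small to measure. We need a line that has constant correlation with $a_i$.

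We obtain such a \emph{warm start} from cumulants. The noise can cancel the fourth cumulant of the signal, but it cannot remove the zero, and the zero forces some cumulant of bounded order to be large in the direction $a_i$. That cumulant tensor need not be close to one of low rank. However, the Poincar\'e inequality implies that each of its slices has bounded Frobenius norm. This is enough for a random contraction, of the kind used in \cite{MSS,SS}, to expose a direction correlated with $a_i$.

On lines near a warm start there are only boundedly many zeros within reach. One of them reveals an inner product with $a_i$, but we cannot tell which, since the others may come from the noise. This is a list-decoding problem over the reals, in the spirit of \cite{GL,ALRS}. Decoding one coordinate at a time could multiply the error by a constant in each of $n$ steps. We decode along a binary tree, so that the total loss is polynomial.

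We work with the uniform distribution on the cube, as the formal theorem of \cite{AGMS} does. We do not treat the extension described there to all sources with fourth moment below three.

\section{Denoising and warm starts}\label{sec:tools}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\phi_z(t)=\E e^{\ii t\cdot z}$. The $d$th cumulant tensor of $z$ is $\kappa_d(z)$. For a symmetric tensor $T$ of order $d$, we let $T[u]$ be its contraction with $u$ in one slot, and we put $T(v)=\langle T,v^{\otimes d}\rangle$. We use the Poincar\'e inequality only through the following property.

\begin{definition}
A mean-zero random vector $z$ with finite moments is \emph{$\sigma$-regular} if
$\|\kappa_d(z)[u]\|_F\le(d-1)!\,\sigma^d$ for all $d\ge2$ and all unit vectors $u$.
\end{definition}

\begin{lemma}\label{lem:poincare}
A mean-zero $\sigma$-Poincar\'e vector is $\sigma$-regular.
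\end{lemma}

The polynomials in the proof, and the bound on their variance, were used by Liu and Li \cite{LL}.

\begin{proof}
A Poincar\'e vector $z$ has exponential tails, so $\mathcal M(t)=\E e^{t\cdot z}$ is finite near $0$. Define symmetric tensors $P_d(z)$, polynomial in $z$, by
\[
e^{t\cdot z}/\mathcal M(t)=\sum_{d\ge0}\langle P_d(z),t^{\otimes d}\rangle/d!.
\]
Then $P_0=1$, and taking expectations gives $\E P_d=0$ for $d\ge1$. Differentiating in $z_j$ gives $\partial_j\langle T,P_d\rangle=d\langle T[e_j],P_{d-1}\rangle$ for symmetric $T$. By the Poincar\'e inequality and induction,
\[
\E\langle T,P_d\rangle^2\le\sigma^2d^2\sum_j\E\langle T[e_j],P_{d-1}\rangle^2\le(d!\,\sigma^d)^2\|T\|_F^2 .
\]
Next, $\E[(u\cdot z)e^{t\cdot z}]/\mathcal M(t)=u\cdot\nabla\ln\mathcal M(t)$. Comparing coefficients gives $\E[(u\cdot z)P_d]=\kappa_{d+1}(z)[u]$. Since $\E(u\cdot z)^2\le\sigma^2$, Cauchy--Schwarz yields $\langle T,\kappa_{d+1}(z)[u]\rangle\le d!\,\sigma^{d+1}\|T\|_F$. Take $T=\kappa_{d+1}(z)[u]$.
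\end{proof}

\begin{fact}\label{fact:reg}
Let $z$ be $\sigma$-regular.
(i) $Bz$ is $\|B\|\sigma$-regular for every matrix $B$.
(ii) If $z'$ is $\sigma'$-regular and independent of $z$, then $z+z'$ is $(\sigma+\sigma')$-regular.
(iii) $|\E(v\cdot z)^j|\le j!\,\sigma^j$ for all unit $v$.
(iv) $g$ is $\|\Sigma\|^{1/2}$-regular and $x$ is $1$-regular. For even $d$, the $d$th cumulant $k_d$ of a random sign satisfies $|k_d|\ge(d-1)!\,(2/\pi)^d$.
\end{fact}

\begin{proof}
Cumulants are multilinear, and additive over independent sums, which gives (i) and (ii). The moment series of $v\cdot z$ is the exponential of its cumulant series. It is therefore dominated coefficientwise by $\exp(\sum_{d\ge1}(\sigma s)^d/d)=1/(1-\sigma s)$, which gives (iii). The only nonzero cumulant of $g$ is $\Sigma$. Finally $\|\kappa_d(x)[u]\|_F=|k_d|$. This is zero for odd $d$, and for even $d$ the product formula for the cosine gives
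\[
|k_d|/(d-1)!=2\sum_{l=1,3,5,\dots}(2/l\pi)^d .
\]
The right side equals $1$ at $d=2$ and decreases with $d$.
\end{proof}

From here to the end of Section~\ref{sec:zeros} we assume
\begin{equation}\label{eq:standing}
n\ge2,\qquad |a_i|\ge1\text{ for all }i,\qquad\|A\|\le\sigma,\qquad\zeta\text{ is $\sigma$-regular},\qquad\Lambda\ge2+\|\Sigma\|,
\end{equation}
where $\sigma\ge1$ and $\Lambda$ are known. Then $m\le\|A\|_F^2\le\sigma^2n$, and $z=Ax+\zeta$ is $2\sigma$-regular. The letters $C,c$ denote positive constants that depend only on $\sigma$, and on a radius $R$ when one is specified. They may change from line to line. We write $\log$ for $\log_2$. Our central object is the function
\[
F(t)=\phi_y(t)\exp\big(t^T\Cov(y)t/2\big).
\]

\begin{lemma}[Denoising]\label{lem:denoise}
$F(t)=\exp\big(t^T\Cov(z)t/2\big)\,\phi_\zeta(t)\prod_i\cos(a_i\cdot t)$. In particular, $F$ does not depend on $\Sigma$, and it vanishes on the hyperplanes $a_i\cdot t=\pm\pi/2$.
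\end{lemma}

\begin{proof}
We have $\phi_y=\phi_{Ax}\phi_\zeta\phi_g$, $\phi_g(t)=\exp(-t^T\Sigma t/2)$ and $\Cov(y)=\Cov(z)+\Sigma$.
\end{proof}

\subsection{Evaluating $F$ by analytic continuation}

Averaging $e^{\ii t\cdot y}$ would take a number of samples exponential in $\|\Sigma\|$. We instead extrapolate from the origin by a change of variable, as in Barvinok's interpolation method \cite{Bar}.

For a unit vector $v$ put $h_v(s)=F(sv)$, and let $h_{v,j}$ be its Taylor coefficients at $0$. By Fact~\ref{fact:reg}(iii), $\E\cosh(v\cdot z/4\sigma)\le4/3$. Hence $h_v$ is analytic in the strip $|\mathrm{Im}\,s|<1/4\sigma$, where $|h_v(s)|\le3e^{2\sigma^2|s|^2}$. Also $h_v(0)=1$. Given $R>0$, let
\[
\rho=\sqrt{\tanh(4\sigma R)},\qquad\psi(w)=\frac1{8\sigma}\ln\frac{1+\rho w}{1-\rho w},\qquad H_v=h_v\circ\psi .
\]
The map $\psi$ is analytic near the closed unit disc and sends that disc into the strip. It fixes $0$ and maps $[0,\rho]$ onto $[0,R]$. So there is $B=B(\sigma,R)\ge2$ that bounds $|\psi|$, $|\psi'|$ and $|H_v|$ on the disc. By Cauchy's estimate we may also assume $|h_v'|\le B$ on $[0,R]$.

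\begin{lemma}\label{lem:continue}
For $s\in[0,R]$ and $d\ge1$, one can compute in time $\poly(d)$ weights $\omega_1,\dots,\omega_d$ with $|\omega_j|\le B^j/(1-\rho)$ such that, for all unit $v$,
\[
\Big|h_v(s)-1-\sum_{j=1}^d\omega_jh_{v,j}\Big|\le\frac{B\rho^d}{1-\rho}.
\]
\end{lemma}

\begin{proof}
Write $s=\psi(w)$ with $w\in[0,\rho]$. Let $\omega_j$ be the degree-$d$ Taylor polynomial of $\psi^j$, evaluated at $w$. Since $\psi(0)=0$, the sum $1+\sum_j\omega_jh_{v,j}$ is the degree-$d$ Taylor polynomial of $H_v$ at $w$. The Taylor coefficients of $\psi^j$ and $H_v$ are at most $B^j$ and $B$ in modulus, and both bounds follow.
\end{proof}

\begin{lemma}\label{lem:eval}
Given $|t|\le R$ and $\delta,p\in(0,\frac12]$, one can estimate $F(t)$ to within $\delta$, with failure probability $p$, from $\delta^{-C\log\Lambda}\log(1/p)$ samples. The time is polynomial in $n$ and this number.
\end{lemma}

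\begin{proof}
Write $t=sv$, and take $d=\lceil C\log(1/\delta)\rceil$ so that the error in Lemma~\ref{lem:continue} is at most $\delta/2$. Let $\mu_j=\E(v\cdot y)^j/j!$ and $L=2\sigma+\sqrt\Lambda$. Since $y$ is $L$-regular, $|\mu_j|\le L^j$, and $(v\cdot y)^j/j!$ has second moment at most $(2L)^{2j}$. By the definition of $F$,
\[
h_{v,j}=\sum_{0\le l\le j/2}\ii^{\,j-2l}\mu_{j-2l}\,\mu_2^l/l! .
\]
So errors of at most $\delta'\le1$ in $\mu_1,\dots,\mu_d$ change $\sum_j\omega_jh_{v,j}$ by at most $L^{Cd}\delta'$. It suffices to take $\delta'=\delta L^{-Cd}/2$ and to estimate each $\mu_j$ by a median of means. The bound follows from $L^d\le\delta^{-C\log\Lambda}$.
\end{proof}

\subsection{Warm starts via random contractions}

We first show that the noise cannot hide a column from all cumulants of bounded order.

\begin{claim}\label{claim:cumulant}
There are $D\ge3$ and $\theta\in(0,1]$, depending only on $\sigma$, such that for every $i$ some order $3\le d\le D$ has $|\kappa_d(y)(v)|\ge\theta$, where $v=a_i/|a_i|$.
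\end{claim}

\begin{proof}
Take $R=2$, and choose $D$ so that the error in Lemma~\ref{lem:continue} at degree $D$ is at most $1/2$. Near $0$ we have $h_v(s)=\exp(\sum_{d\ge3}\kappa_d(y)(v)(\ii s)^d/d!)$. Thus $h_{v,1},\dots,h_{v,D}$ are fixed polynomials, with no constant term, in the numbers $\kappa_d(y)(v)$ for $3\le d\le D$. If all these numbers are smaller than a suitable $\theta$ in modulus, then $|\sum_j\omega_jh_{v,j}|<1/2$ for every $s\in[0,2]$, so $h_v$ has no zero there. But $h_v$ vanishes at $\pi/(2|a_i|)\le2$.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $T$ be a symmetric tensor of order $d\ge3$ with $\|T[u]\|_F\le1$ for all unit $u$. Suppose $|T(v)|\ge\vartheta>0$ for a unit vector $v$. Let $G$ be a tensor of order $d-2$ with independent standard Gaussian entries, and let $X(G)$ be the symmetric matrix obtained by contracting $T$ with $G$. With probability at least $n^{-O(1/\vartheta^2)}$, every orthonormal eigenbasis of $X(G)$ contains a vector $u$ with $(u\cdot v)^2\ge\vartheta^3/128$.
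\end{lemma}

The idea is that $X(G)$ typically has norm only $O(\sqrt{\log n})$. We can therefore afford to wait until the component of $G$ along $v^{\otimes(d-2)}$ dominates.

\begin{proof}
Write $X(G)=\sum_IG_IT_I$, where the $T_I$ are the matrix slices of $T$. The bound for matrix Gaussian series \cite[Theorem 4.1.1]{Tro} states that $\E\|X(G)\|\le(2\|\sum_IT_I^2\|\ln2n)^{1/2}$. Since $u^T(\sum_IT_I^2)u=\|T[u]\|_F^2$, this is at most $\ell=\sqrt{2\ln2n}$.

Decompose $G=\xi\,v^{\otimes(d-2)}+G'$, where $\xi\sim N(0,1)$ is independent of $G'$. By Jensen's inequality, $\E\|X(G')\|\le\ell$. So with probability at least $n^{-O(1/\vartheta^2)}$ we have both $\|X(G')\|\le2\ell$ and $\xi\ge8\ell/\vartheta$. On this event, $Y=X(G)/\xi$ is within $\vartheta/4$ in operator norm of $X_0=X(v^{\otimes(d-2)})$.

Because $d\ge3$, we have $\|X_0\|_F\le\|T[v]\|_F\le1$. By Weyl's inequality, $\|Y\|\le2$ and at most $16/\vartheta^2$ eigenvalues of $Y$ exceed $\vartheta/2$ in modulus. Let $P$ project onto their eigenvectors. Since $v^TX_0v=T(v)$,
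\[
3\vartheta/4\le|v^TYv|\le2|Pv|^2+\vartheta/2 .
\]
Hence $|Pv|^2\ge\vartheta/8$, and one of these eigenvectors has the required correlation.
\end{proof}

\begin{lemma}\label{lem:warm}
There is $c_0=c_0(\sigma)\in(0,1]$ such that, with $(n\Lambda)^C$ samples and time, one can compute a set $U$ of at most $n^C$ unit vectors with the following property. With probability $0.98$, for every $i$ some $u\in U$ has $|u\cdot a_i|\ge c_0$.
\end{lemma}

\begin{proof}
For $3\le d\le D$, the entries of $\kappa_d(y)$ are fixed polynomials in moments of bounded order. By Fact~\ref{fact:reg} and Chebyshev's inequality, $(n\Lambda)^C$ samples give symmetric estimates $\widehat\kappa_d$, all within $\theta/2$ in Frobenius norm, with probability $0.99$.

Since $\kappa_d(y)=\kappa_d(z)$ for $d\ge3$, we have $\|\widehat\kappa_d[u]\|_F\le B_0=(D-1)!(2\sigma)^D+1$ for unit $u$. By Claim~\ref{claim:cumulant}, for each $i$ some $\widehat\kappa_d/B_0$ satisfies Lemma~\ref{lem:contract} with $v=a_i/|a_i|$ and $\vartheta=\theta/2B_0$. Let $U$ consist of the eigenbases of $n^C$ independent contractions of each $\widehat\kappa_d$, and take a union bound over the columns.
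\end{proof}

\section{The algorithm (and conventions)}\label{sec:alg}

We now put the algorithm together. Besides the tools above, it calls the procedure {\sc Decode} of Section~\ref{sec:decode}, and the oracle $\mathcal O_u$ and procedure {\sc Select} of Section~\ref{sec:zeros}.

\medskip\noindent{\bf Conventions:} Time counts operations on real numbers, with eigendecomposition as a polynomial-time primitive. Each evaluation of $F$ uses fresh samples.

\medskip\noindent{\bf Step 1:} \emph{Compute the set $U$ of warm starts from Lemma~\ref{lem:warm}.}

\smallskip\noindent{\bf Step 2:} \emph{For each $u\in U$, run {\sc Decode} with the oracle $\mathcal O_u$. Let $\mathcal L$ be the union of the outputs.}

\smallskip\noindent{\bf Step 3:} \emph{Run {\sc Select} on $\mathcal L$, and let $\widehat A$ have the selected vectors as its columns.}

\smallskip\noindent{\bf Step 4:} \emph{Output $\widehat A$ and $\widehat\Gamma=\widehat{\Cov}(y)-\widehat A\widehat A^T$, where $\widehat{\Cov}(y)$ is the empirical covariance.}

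\medskip\noindent{\bf Explanation:} If $u$ is correlated with a column $a$, then $\mathcal O_u$ locates zeros of $F$ on lines near $u$ and turns them into a few guesses for any inner product $a\cdot w$. Step 2 assembles these guesses into vectors. Step 3 keeps a vector only if $F$ nearly vanishes on its hyperplane. Only this step has to distinguish zeros of the signal from zeros of the noise, and for that it uses the following quantity.

\begin{definition}\label{def:margin}
The \emph{central disc} of an affine hyperplane is its unit ball, centered at its point nearest the origin. The noise $\zeta$ has \emph{margin} $\gamma$ if, for every hyperplane within distance $2$ of the origin, $|\phi_\zeta|\ge\gamma$ on at least half of the central disc, by volume.
\end{definition}

This holds, for example, if $|\phi_\zeta(t)|\ge\gamma$ for $|t|\le3$. By analyticity and compactness, it holds for some $\gamma>0$ unless $\phi_\zeta$ vanishes identically on one of these hyperplanes.

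\begin{theorem}\label{thm:main}
For every $\sigma\ge1$ there are a constant $C$ and an algorithm with the following guarantees. Assume \eqref{eq:standing}, and let $\epsilon,\gamma,\Delta\in(0,1]$ be given. Each guarantee holds with probability at least $9/10$, and $m$ need not be known.
\begin{enumerate}
\item[(a)] With $(n/\epsilon)^{C\log\Lambda}$ samples and time, it outputs a list of at most $n^C$ vectors that contains, for every $i$, a vector within $\epsilon$ of $a_i$ or $-a_i$.
\item[(b)] Suppose also that $\zeta$ has margin $\gamma$, and that the angle between any two columns has sine at least $\Delta$. With $(n/\epsilon\gamma\Delta)^{C\log\Lambda}$ samples and time, it outputs $\widehat A$ and $\widehat\Gamma$ such that, for a signed permutation matrix $\Pi$,
\[
\|\widehat A-A\Pi\|_F\le\epsilon,\qquad\|\widehat\Gamma-\Cov(\eta)\|_F\le\epsilon .
\]
\end{enumerate}
\end{theorem}

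\begin{proof}
By Lemma~\ref{lem:warm}, for each $i$ there are $u\in U$ and $a\in\{\pm a_i\}$ with $a\cdot u\ge c_0$. By Lemma~\ref{lem:oracle}, $\mathcal O_u$ is then a $(C,\delta)$-list oracle for $a$. By Theorem~\ref{thm:decode} with $\delta=\epsilon/n^C$, {\sc Decode} returns boundedly many vectors, one of them within $\epsilon$ of $a$. Altogether we evaluate $F$ at $(n/\epsilon)^C$ points of bounded norm, each to accuracy $(\epsilon/n)^C$. Lemma~\ref{lem:eval} bounds the cost of this, and Step 1 fits in the same bound because $\Lambda\le n^{\log\Lambda}$. We allow total failure probability $0.01$ for the evaluations and $0.01$ for the calls to {\sc Decode}. This proves (a).

For (b), put $\epsilon_1=\epsilon\Delta/(10\sigma^2\sqrt n)$, and run (a) with the accuracy $\epsilon_0=(\epsilon_1\gamma/n)^C$ required by Lemma~\ref{lem:select}. That lemma gives $\|\widehat A-A\Pi\|_F\le\sqrt m\,\epsilon_1\le\epsilon/10\sigma$. Hence $\|\widehat A\widehat A^T-AA^T\|_F\le3\epsilon/10$. Finally $\Cov(y)=AA^T+\Cov(\eta)$, and $(n\Lambda/\epsilon)^C$ samples estimate it to within $\epsilon/2$ with probability $0.99$.
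\end{proof}

For square matrices, whitening removes the bound on $\|A\|$.

\begin{corollary}\label{cor:affine}
Let $A$ be any invertible $n\times n$ matrix and let $\sigma\ge1$. Suppose that $A^{-1}\eta$ is $\sigma$-regular and that $|\phi_{A^{-1}\eta}(t)|\ge\gamma$ for $|t|\le9\sigma$. With $(n/\epsilon\gamma)^{C}$ samples and time one can find $\widehat A$ such that, with probability $0.89$, $\|A^{-1}\widehat A-\Pi\|_F\le\epsilon$ for a signed permutation matrix $\Pi$.
\end{corollary}

\begin{proof}
The covariance $V$ of $y$ satisfies $AA^T\preceq V\preceq2\sigma^2AA^T$. The vector $A^{-1}y$ is $2\sigma$-regular with covariance at least $I$. So the empirical covariance $\widehat V$ of $n^C$ samples satisfies $V/2\preceq\widehat V\preceq2V$ with probability $0.99$. Let $W=2\sigma\widehat V^{-1/2}$. The singular values of $WA$ lie in $[1,3\sigma]$. Hence $W\eta=(WA)(A^{-1}\eta)$ is $3\sigma^2$-regular and has margin $\gamma$. Apply Theorem~\ref{thm:main}(b) to fresh samples of $Wy$, with $\zeta=W\eta$, $\Lambda=2$ and $\Delta=1/3\sigma$. Multiply the result by $W^{-1}$, and use $\|(WA)^{-1}\|\le1$.
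\end{proof}

\section{Framework for decoding a vector from short lists}\label{sec:decode}

This section is independent of ICA. We want to learn a vector from queries for inner products, when each correct answer is hidden among wrong ones.

\begin{definition}
An \emph{$(M,\delta)$-list oracle} for $a\in\R^n$ answers each query $w\in\R^n$ with at most $M$ real numbers, one of which is within $\delta|w|$ of $a\cdot w$. The others may be chosen adversarially.
\end{definition}

Querying the coordinate vectors leaves $M^n$ possibilities. We combine blocks of coordinates in pairs, and prune the possibilities after each combination.

\subsection{Merging two lists}

Let $K=1100M^2$. For a set $I$ of coordinates, let $a_I$ be the restriction of $a$ to $I$.

\begin{alg}[{\sc Merge}]
{\bf Input:} lists $L_1\subset\R^{I_1}$ and $L_2\subset\R^{I_2}$ on disjoint blocks, a radius $r$, and a number $q$.
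\begin{enumerate}\itemsep0pt
\item Let $I=I_1\cup I_2$. The \emph{candidates} are the concatenations in $L_1\times L_2$.
\item Query $q$ independent standard Gaussian vectors in $\R^I$. A candidate $b$ \emph{agrees} with a query $w$ if $b\cdot w$ is within $10r$ of a number in the answer.
\item Keep the candidates that agree with at least half of the queries.
\item Choose a maximal subset of these with pairwise distances at least $Kr$. Return it, truncated to $4M$ elements if it is larger.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:merge}
Let $r\ge\delta\sqrt n$. Suppose each $L_j$ has at most $4M$ elements, one of them within $r$ of $a_{I_j}$. For a suitable $q=O(M^4\log(2M/p))$, with probability $1-p$ the output contains a vector within $(K+2)r$ of $a_I$.
\end{lemma}

\begin{proof}
Some candidate $b$ has $|b-a_I|\le2r$. With probability at least $1-\frac19-\frac1{16}>\frac34$, a query satisfies both $|(b-a_I)\cdot w|\le6r$ and $|w|\le4\sqrt n$. Then $b$ agrees with it.

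Say that candidates $b',b''$ \emph{collide} on $w$ if $|(b'-b'')\cdot w|\le20r$. If $|b'-b''|\ge Kr$, this has probability at most $40/(K\sqrt{2\pi})\le16/K$. By Hoeffding's inequality, with probability $1-p$ the candidate $b$ survives Step 3, and every such pair collides on at most a $32/K$ fraction of the queries. The events used here depend on the queries and not on the answers.

Suppose the subset chosen in Step 4 contains $4M$ vectors. They form fewer than $8M^2$ pairs, so the fraction of queries on which some pair collides is at most $256M^2/K<1/4$. On any other query at most $M$ of them agree, because two that match the same number would collide. The average number that agree with a query is thus less than $M+4M/4=2M$. This contradicts Step 3. So nothing is truncated, and by maximality some output vector is within $Kr$ of $b$.
\end{proof}

\subsection{Decoding all coordinates}

\begin{alg}[{\sc Decode}]
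Place the coordinates at the leaves of a binary tree of height $\lceil\log n\rceil$. Give leaf $j$ the answer to the query $e_j$. At a node of height $k+1$, apply {\sc Merge} to the lists of its two children with radius $r_k=(K+2)^k\delta\sqrt n$. Return the list at the root.
\end{alg}

\begin{theorem}\label{thm:decode}
{\sc Decode} uses $\poly(n,M,\log(1/p))$ queries and time, and returns at most $4M$ vectors. Given an $(M,\delta)$-list oracle for $a$, with probability $1-p$ one of them is within $n^{O(\log2M)}\delta$ of $a$.
\end{theorem}

\begin{proof}
The bounds on time and size hold for any answers of length at most $M$. Use Lemma~\ref{lem:merge} with failure probability $p/n$ at each internal node. By induction, the list at a node of height $k$ with block $I$ contains a vector within $r_k$ of $a_I$. At the root, $r_{\lceil\log n\rceil}=n^{O(\log2M)}\delta$.
\end{proof}

\section{Searching for zeros of the characteristic function}\label{sec:zeros}

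It remains to build the oracle and to select the true columns. We know little about the zeros of $\phi_\zeta$: they may be multiple, or arbitrarily close to those of the signal. The next lemma is a standard minimum-modulus estimate. It says that on any line, $F$ is small only near a bounded number of points.

\begin{lemma}\label{lem:small}
For every $R$ there are $M_0\ge1$ and $c_1\in(0,1]$, depending only on $\sigma$ and $R$, with the following property. For each unit $v$ there is a set $Z$ of at most $M_0$ complex numbers such that
\[
|h_v(s)|\ge c_1\min\{1,\mathrm{dist}(s,Z)\}^{M_0}\qquad\text{for }s\in[0,R].
\]
\end{lemma}

\begin{proof}
Recall that $|H_v|\le B$ on the unit disc and $H_v(0)=1$. Let $\rho'=(1+\rho)/2$, and let $w_1,\dots,w_k$ be the zeros of $H_v$ in $|w|<\rho'$, with multiplicity. Jensen's formula gives $k\le\ln B/\ln(1/\rho')$. Write
\[
H_v(w)=Q(w)\prod_{j=1}^k\frac{\rho'(w-w_j)}{\rho'^2-\overline{w_j}w}.
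\]
In $|w|<\rho'$ the function $Q$ has no zeros, $|Q|\le B$ by the maximum principle, and $|Q(0)|\ge1$. Harnack's inequality for $\ln(B/|Q|)$ gives $|Q|\ge c$ on $|w|\le\rho$. On that disc the $j$th factor has modulus at least $|w-w_j|/2\ge|\psi(w)-\psi(w_j)|/2B$. Take $Z=\{\psi(w_j)\}$.
\end{proof}

\begin{lemma}\label{lem:oracle}
For each unit $u$ and $\delta\in(0,\frac12]$ there is a procedure $\mathcal O_u$ that answers a query with at most $C$ numbers. It uses $\delta^{-C}$ evaluations of $F$, at points of norm at most $C$ and to accuracy $\delta^C$. It is a $(C,\delta)$-list oracle for every $a\in\{\pm a_1,\dots,\pm a_m\}$ with $a\cdot u\ge c_0$.
\end{lemma}

\begin{proof}
Let $\tau=c_0/2\sigma$ and $R=5/c_0$. We first produce guesses for $a\cdot u'$ when $|u'-u|\le\tau$. Put $v=u'/|u'|$. Then $c_0/3\le a\cdot v\le\sigma$, so $h_v$ vanishes at the point $s_*=\pi/(2a\cdot v)$ of $[1/\sigma,R]$.

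Let $\delta_1\in(0,\frac12]$ and $\nu=c_1\delta_1^{M_0}/(B+3)$. Estimate $h_v$ to within $\nu$ on a grid of spacing $\nu$ in $[1/\sigma,R]$. Mark the points whose estimate has modulus at most $(B+1)\nu$. Since $|h_v'|\le B$, the grid point nearest $s_*$ is marked. Every marked point has $|h_v|\le(B+2)\nu$, so by Lemma~\ref{lem:small} it is within $\delta_1$ of $Z$. A maximal $3\delta_1$-separated set of marked points therefore has at most $M_0$ elements, and one of them is within $4\delta_1$ of $s_*$. For each of its elements $s$, guess $\pi|u'|/2s$. One guess is within $C\delta_1$ of $a\cdot u'$.

Given a query $w\ne0$, do this for $u'=u$ and for $u'=u+\tau w/|w|$. Subtract each guess of the first kind from each guess of the second, and multiply by $|w|/\tau$. This gives at most $M_0^2$ numbers, one of which is within $C\delta_1|w|$ of $a\cdot w$. Take $\delta_1=\delta/C$.
\end{proof}

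The list $\mathcal L$ may contain spurious vectors. It may also contain $a_i/3,a_i/5,\dots$, since $F$ vanishes on their hyperplanes too. The last procedure removes both kinds.

\begin{alg}[{\sc Select}]
{\bf Input:} a list $\mathcal L$, its accuracy $\epsilon_0$, and $\Delta$. Let $\nu=3e^{18\sigma^2}\epsilon_0$.
\begin{enumerate}\itemsep0pt
\item Discard each $b\in\mathcal L$ with $|b|\notin[0.9,2\sigma]$.
\item For each remaining $b$, draw $\lceil3\log(100|\mathcal L|)\rceil$ uniform points from the central disc of the hyperplane $b\cdot t=\pi/2$. Estimate $F$ at each point to within $\nu$. Accept $b$ if all the estimates have modulus at most $2\nu$.
\item Put two accepted vectors in the same group if the angle between them has sine at most $\Delta/2$. Return a longest vector of each group.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:select}
Assume the hypotheses of Theorem~\ref{thm:main}(b). Let $\epsilon_1\le\Delta/10$, and let $\epsilon_0=(\epsilon_1\gamma/n)^C$ with $C$ large enough. Suppose $\mathcal L$ contains a vector within $\epsilon_0$ of $\pm a_i$ for each $i$. Then with probability $0.99$, {\sc Select} returns exactly one vector for each column, and that vector is within $\epsilon_1$ of $\pm a_i$.
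\end{lemma}

\begin{proof}
All test points satisfy $|t|\le3$. If $b$ is within $\epsilon_0$ of $\pm a_i$, then $|\cos(a_i\cdot t)|\le3\epsilon_0$ at its test points. By Lemma~\ref{lem:denoise}, $|F(t)|\le\nu$ there, and $b$ is accepted.

Now suppose that $|b-a_i/l|>\epsilon_1$ for all $i$ and all odd integers $l$. We show that one test point $t$ passes with probability at most $3/4$. The probability that $|\phi_\zeta(t)|<\gamma$ is at most $1/2$. If $|\phi_\zeta(t)|\ge\gamma$ and $t$ passes, then
\[
\prod_i|\cos(a_i\cdot t)|\le3\nu/\gamma .
\]
We have $\sum_i(a_i\cdot t)^2\le9\sigma^2$, and $\cos s\ge e^{-s^2}$ for $|s|\le1$. So the factors with $|a_i\cdot t|\le1$ have product at least $e^{-9\sigma^2}$, and there are at most $9\sigma^2$ other factors. Hence some $a_i\cdot t$ is within $\beta=C(\nu/\gamma)^{1/(9\sigma^2)}$ of $l\pi/2$, with $l$ odd and $|l|\le3\sigma$. Since $b\cdot t=\pi/2$, this says that $|e\cdot t|\le\beta$, where $e=a_i-lb$ and $|e|>\epsilon_1$.

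Fix $i$ and $l$. Write $t=t_b+w$, where $t_b$ is parallel to $b$ with $|t_b|\ge\pi/4\sigma$, and $w$ is uniform in the unit ball of $b^\perp$. Let $e_\perp$ be the component of $e$ in $b^\perp$. If $|e_\perp|\le|e|/4\sigma$, then $|e\cdot t_b|\ge3|e|/4\sigma$, and so $|e\cdot t|\ge\epsilon_1/2\sigma>\beta$ for every $w$. Otherwise $e\cdot t$ has density at most $\sqrt n/|e_\perp|$, and so $\Pr[|e\cdot t|\le\beta]\le8\sigma\sqrt n\,\beta/\epsilon_1$. By the choice of $\epsilon_0$, these probabilities sum to at most $1/4$ over all $i$ and $l$. This proves the bound $3/4$.

By a union bound, with probability $0.99$ every accepted vector is within $\epsilon_1$ of some $a_i/l$. The sine of the angle is a metric on lines. It is at most $\Delta/4$ for two accepted vectors that belong to the same column, and at least $3\Delta/4$ for different columns. So the groups correspond to the columns. The longest vector in group $i$ has length at least $|a_i|-\epsilon_1>|a_i|/3+\epsilon_1$, which forces $l=\pm1$.
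\end{proof}

\section{Weak noise and ill-conditioned matrices}

When $\zeta$ is smaller than the signal, its cumulants grow more slowly with the order than those of $Ax$. A single cumulant of high order then suffices, and we decompose it by simultaneous diagonalization \cite{LRA,GVX}. We no longer assume \eqref{eq:standing}.

\begin{theorem}\label{thm:weak}
Let $A$ be an $n\times n$ matrix with least singular value at least $\lambda>0$, and let $\zeta$ be $\sigma$-regular with $0\le\sigma\le\lambda/2$. Let $N\ge\max\{2,n,\|A\|,\|\Sigma\|,1/\lambda,1/\epsilon\}$. Given $N,\lambda,\sigma$, the conclusion of Theorem~\ref{thm:main}(b) can be achieved with probability $9/10$ using $N^{O(1+\log N/\log(\lambda/\sigma))}$ samples and time. For $\sigma=0$ this is $N^{O(1)}$.
\end{theorem}

\begin{proof}
In this proof $\poly(N)$ has an absolute exponent, independent of $d$ and $\beta$. Let $\beta=N^{-C_1}$ for a large absolute constant $C_1$. Let $d\ge4$ be the least even number with $\sqrt n\,(\pi\sigma/2\lambda)^d\le\beta/2$. Since $\pi\sigma/2\lambda\le(\sigma/\lambda)^{1/3}$, we have $d=O(1+\log N/\log(\lambda/\sigma))$. In particular $d=O(\log N)$.

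Each entry of $\kappa_d(y)$ is a polynomial in moments of order at most $d$, with coefficients of total modulus $d^{O(d)}$, and $y$ is $3N$-regular. So $N^{O(d)}$ samples estimate $\kappa_d(y)/k_d$ to within $\beta\lambda^d/2$ with probability $0.99$. Regularity gives $\|\kappa_d(\zeta)\|_F\le\sqrt n\,(d-1)!\,\sigma^d$. By Fact~\ref{fact:reg}(iv), the estimate has the form
\[
T=\sum_ia_i^{\otimes d}+E,\qquad\|E\|_F\le\beta\lambda^d .
\]

Draw standard Gaussian vectors $v_1,v_2$ and a standard Gaussian tensor $G$ of order $d-3$. Contracting $T$ with $v_j\otimes G$ gives $X_j=AD_jA^T+E_j$. Here $D_j$ is diagonal with entries $(a_i\cdot v_j)\langle G,a_i^{\otimes(d-3)}\rangle$, and $\E\|E_j\|_F^2=\|E\|_F^2$. Let $r_i=(a_i\cdot v_1)/(a_i\cdot v_2)$. Given $v_2$, the difference $r_i-r_k$ is Gaussian with standard deviation at least $\lambda/|a_i\cdot v_2|$ for $k\ne i$. So with probability $0.95$, for all $j$ and all $i\ne k$,
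\[
\|D_2^{-1}\|\le\poly(N)\lambda^{2-d},\quad\|E_j\|\le\poly(N)\beta\lambda^d,\quad|r_i|\le\poly(N),\quad|r_i-r_k|\ge1/\poly(N).
\]
The matrices $E_j'=A^{-1}E_jA^{-T}D_2^{-1}$ then have norm at most $\poly(N)\beta$, and
\[
A^{-1}X_1X_2^{-1}A=(\mathrm{diag}(r)+E_1')(I+E_2')^{-1}=\mathrm{diag}(r)+E'',\qquad\|E''\|\le\poly(N)\beta .
\]
No upper bound on $\|D_2\|$ was needed, and this is why the loss does not grow with $d$.

By Gershgorin's theorem, this matrix has exactly one eigenvalue $\widehat r_i$ within $n\|E''\|$ of each $r_i$, and that eigenvalue is real. A unit eigenvector $p$ for it satisfies $|r_k-\widehat r_i|\,|p_k|\le\|E''\|$ for all $k$. Hence the unit eigenvectors $u_i$ of $X_1X_2^{-1}$ are within $\poly(N)\beta$ of $\pm a_i/|a_i|$.

To find the lengths, let $w_i$ be the rows of $[u_1\cdots u_n]^{-1}$. Then $w_i/|a_i|$ is within $\poly(N)\beta$ of the $i$th row of $A^{-1}$, up to sign, and that row has norm at most $1/\lambda$. Therefore $T(w_i)=|a_i|^d(1\pm\poly(N)\beta)$. Output the columns $T(w_i)^{1/d}u_i$, and compute $\widehat\Gamma$ as in Step 4.
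\end{proof}

\section{Lower bounds}\label{sec:lower}

Both bounds come from letting the noise imitate, or cancel, the first few Taylor coefficients of a cosine. We use the fact that replacing a density $f$ by $(-1)^jf^{(2j)}$ multiplies its Fourier transform by $t^{2j}$.

The first bound concerns the dependence on $\Sigma$. Its instances satisfy the hypotheses of both Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:weak}, once a fixed independent second coordinate is appended. Indeed, a $\frac1{10}$-Poincar\'e vector has $|\phi_\zeta(t)|\ge1-|t|^2/200$, so its margin is at least $1/2$.

\begin{theorem}
Let $\epsilon$ be small enough and let $S\ge\log^2(1/\epsilon)$. Consider $y=ax+\zeta+g$ on $\R$, where $a\in[1,2]$, $g\sim N(0,S)$, and $\zeta$ is an unknown $\frac1{10}$-Poincar\'e variable. Estimating $a$ to within $\epsilon/3$ with probability $2/3$ requires $(1/\epsilon)^{\Omega(\log S/\log\log(1/\epsilon))}$ samples.
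\end{theorem}

\begin{proof}
Let $f$ be a centered logistic density, scaled to be $\frac1{20}$-Poincar\'e. On complex discs of a small fixed radius about any real $s$ we have $|f|=O(f(s))$. By Cauchy's estimate, $|f^{(j)}|\le j!\,B_1^jf$ for an absolute constant $B_1$. On the complex unit disc, $\cos t/\cos((1+\epsilon)t)=1+O(\epsilon)$. So this function equals $1+\sum_{j\ge1}b_jt^{2j}$ with $|b_j|=O(\epsilon)$. Put
\[
f_1=f+\sum_{j=1}^d(-1)^jb_jf^{(2j)},\qquad d=\Big\lfloor\frac{\log(1/\epsilon)}{8\log\log(1/\epsilon)}\Big\rfloor .
\]
Then $|f_1-f|\le O(\epsilon\,d\,(2d)!\,B_1^{2d})f\le f/2$. Thus $f_1$ is an even probability density. Comparing variances and gradients under $f$ and $f_1$ loses a factor of at most $3$, so $f_1$ is $\frac1{10}$-Poincar\'e.

Let $z_0=x+\zeta_0$ and $z_1=(1+\epsilon)x+\zeta_1$, where $\zeta_0\sim f$ and $\zeta_1\sim f_1$. Their characteristic functions agree to order $2d$ at $0$, so their first $2d$ moments agree. Both are $2$-regular, so $\E z_j^{2d}\le4^d(2d)!$. Let $\varphi$ be the density of $g$, so that $z_j+g$ has density $\E\varphi(\cdot-z_j)$. The $L^2$ norms of the Hermite polynomials give $\|\varphi^{(2d)}\|_1\le\sqrt{(2d)!}\,S^{-d}$. By Taylor's formula, the total variation distance between $z_0+g$ and $z_1+g$ is at most
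\[
\frac{\E z_0^{2d}+\E z_1^{2d}}{2\,(2d)!}\,\|\varphi^{(2d)}\|_1\le(8d/S)^d\le S^{-d/2}.
\]
An estimator distinguishes these two laws, so it needs $\Omega(S^{d/2})$ samples.
\end{proof}

The second bound concerns the dependence on $\sigma$. A \emph{statistical query} returns the expectation of a chosen function $\R^n\to[-1,1]$, up to an additive tolerance. We use the following theorem of Diakonikolas, Kane and Stewart \cite{DKS} (see also \cite[Chapter 8]{DK}). Fix a law on $\R$ that shares its first $k$ moments with $N(0,1)$ and has finite $\chi^2$-divergence from it. Let $P_v$ have this law along the unit vector $v$, and be an independent standard Gaussian on $v^\perp$. For large $n$, distinguishing $N(0,I)$ from $P_v$ with $v$ unknown requires $2^{n^{\Omega(1)}}$ queries or a query of tolerance $n^{-\Omega(k)}$.

\begin{theorem}
For every $k\ge2$ there are constants $\sigma,\gamma,\epsilon>0$ such that any statistical query algorithm for the problem of Theorem~\ref{thm:main}(b) makes $2^{n^{\Omega(1)}}$ queries or a query of tolerance $n^{-\Omega(k)}$. This holds even for $m=1$, $\Sigma=0$ and strongly log-concave noise.
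\end{theorem}

\begin{proof}
Let $P(t)$ be the degree-$k$ Taylor polynomial of $\sec t$, plus $B_2t^{4k}$. Choose $B_2>0$ so large that $P(\ii w)\ge1/2$ for all real $w$. The polynomial $P$ is even with nonnegative coefficients, so $P\ge1$ on $\R$.

Let $\varphi$ be the density of $N(0,\tau^2)$, and let $f$ have Fourier transform $P(t)e^{-\tau^2t^2/2}$. Differentiating $\varphi$ shows that $f(s)=\varphi(s)Q_\tau(s/\tau^2)$, where $Q_\tau(w)$ is a polynomial of degree $4k$ that tends coefficientwise to $P(\ii w)$ as $\tau\to\infty$. For large $\tau$, therefore, $Q_\tau>0$ and $(\ln Q_\tau)''$ is bounded uniformly in $w$ and $\tau$. Fix $\tau\ge1$ large enough that $f$ is a density with $-(\ln f)''\ge1/2\tau^2$.

Let $\zeta$ have density $f$ along $v$ and be an independent $N(0,\tau^2I)$ on $v^\perp$. It is strongly log-concave, and $2\tau$-Poincar\'e by the Brascamp--Lieb inequality. Since $\phi_\zeta(t)\ge e^{-\tau^2|t|^2/2}$, it has constant margin. Along $v$, the vector $y=xv+\zeta$ has characteristic function
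\[
\cos t\;P(t)\,e^{-\tau^2t^2/2}=\big(1+O(t^{k+1})\big)e^{-\tau^2t^2/2}.
\]
So $y/\tau$ has a law $P_v$ of the required kind. The $\chi^2$-divergence is finite because the density along $v$ is a sum of two shifted Gaussians, each multiplied by a polynomial.

Given a unit vector $\widehat v$ within $2\epsilon$ of $\pm v$, query $\cos(\pi\widehat v\cdot y/2)$. Its expectation has modulus at most $\pi\tau\epsilon$, whereas under $N(0,\tau^2I)$ it is $e^{-\pi^2\tau^2/8}$ for every unit $\widehat v$. For a small constant $\epsilon$, recovering $v$ thus solves the testing problem with one more query.
\end{proof}

\subsubsection*{Conclusions}

At any fixed ratio of noise to signal, a Poincar\'e inequality and a margin can replace the assumption of Gaussian noise. Our exponent grows very quickly with $\sigma$, and it would be interesting to know whether $\poly(\sigma)$ is possible. It is also open whether the Poincar\'e inequality can be weakened to a tail bound on one-dimensional projections. Only the warm starts need more than such a bound.

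\end{document}
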